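\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hmarginratio=1:1,top=30mm]{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\wv}{wv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Rates for Low-Rank Regression\\ with Few Heavy-Tailed Matrix Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how well low-rank coefficient matrices can be estimated from a handful of large matrix responses, when the entries of a noise matrix may be dependent and only a variance bound is known. We first treat an arbitrary fixed design of full rank. For $d\times d$ responses and coefficients of average rank $\bar r$, the minimax squared Frobenius error is of order $\bar rd\,(d/\bar r)^{1/(2^w-1)}$, where $w$ is the smallest number of observations whose deletion makes the design singular. Thus one, two and three replicates of a rank-one matrix give errors $d^2$, $d^{4/3}$ and $d^{8/7}$, and designs with the same information matrix can have different exponents. The lower bound holds even for white noise. We then let the number of observations grow. In a one-way layout, the Gaussian rate has a sharp threshold at $\log_2\log_2(d/\bar r)$ replicates per group. The estimators use only linear operations and singular value decompositions, and they apply to quantized responses as well.
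\end{abstract}

\section{Introduction}
In imaging and many other modern experiments, a single observation is a matrix with thousands or millions of entries, while the number of subjects or runs is small. Different runs can reasonably be treated as independent. The entries of one image cannot, since they are produced by the same instrument at the same moment. Kong et al. (2020)\cite{Kong} proposed a linear model with low-rank coefficient matrices for data of this type, and Chen et al. (2023)\cite{Chen} analyzed it under sub-Gaussian noise and dithered quantization. Li and Wang (2023)\cite{LiWang} replaced sub-Gaussianity by a much weaker condition. For a noise matrix $E$ independent of the covariates, it only says that $\E(u^\top Ev)^2\le M$ for all unit vectors $u,v$. For $d\times d$ responses and coefficients of total rank $r$ and bounded spectral norm, their squared error bound is of order $rd\log(d)/n$. With $M$ of constant order, this improves on the zero estimator only when $n\gtrsim d\log d$. It is natural to ask what the same noise condition permits at the other extreme, where the signal is strong and there are only two, three or ten responses.

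The theory of heavy-tailed estimation does not cover this case. The truncation methods of Minsker (2018)\cite{Minsker} and Fan et al. (2021)\cite{Fan} rest on matrix exponential inequalities and carry a factor $\log d$. Depersin (2020)\cite{Depersin} obtained bounds without this factor by median-of-means, using at least of order $d$ blocks for the spectral norm and $rd$ blocks for low-rank estimation in Frobenius norm. Recently, Peng et al. (2026)\cite{Peng} proved that a covariance bound suffices for the Gaussian minimax rate under any star-shaped constraint on the mean. They require a sample size at least of the order of the local entropy, which is $rd$ for matrices of rank $r$. Li and Neykov (2026)\cite{LiNeykov} developed a related theory for regression with scalar responses. Ding et al. (2020)\cite{Ding} estimated a spike from a single heavy-tailed matrix, but assumed independent entries. To our knowledge, the minimax rate for a few responses with dependent entries has not been determined.

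In this paper we determine it for every fixed design. The rate is governed by a combinatorial quantity that plays no role under Gaussian noise, namely the minimum Hamming weight $w$ of a nonzero vector in the column space of the design. The cost of having only a variance bound is the factor $(d/\bar r)^{1/(2^w-1)}$, where $\bar r$ is the average rank of the coefficients. Each unit of $w$ roughly takes a square root of this factor. Our second result has absolute constants and shows that about $\log_2\log_2(d/\bar r)$ replicates are necessary and sufficient for the factor to disappear.

Several ingredients have antecedents in other areas. Our lower bound uses independent noise matrices that happen to share a singular pair. It was suggested by Lovett et al. (2015)\cite{LMR}, who found irreducible group representations in which doubly logarithmically many random elements share a fixed vector. The configurations that we count are the affine cubes of Szemer\'edi's cube lemma \cite{Szemeredi}. Our estimators discard directions in stages using fresh data, as distilled sensing (Haupt et al. (2011)\cite{Haupt}) does with coordinates. The doubly exponential schedule is familiar from parallel maximum finding (Valiant (1975)\cite{Valiant}), and refitting a spectrum on held-out data was used by Lam (2016)\cite{Lam}.

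Section \ref{notation} fixes notation. Section \ref{main} states and proves the two theorems. Section \ref{numerical} evaluates the rates in examples, and Section \ref{discussion} lists what remains open.

\subsection{Notation}\label{notation}
We write $[n]=\{1,\ldots,n\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. For $d_1\times d_2$ matrices, $d_{\max}=d_1\vee d_2$, $d_{\min}=d_1\wedge d_2$ and $\bar d=\sqrt{d_1d_2}$. The relations $\lesssim$ and $\asymp$ hide constant factors, and $\|x\|_0$ counts the nonzero coordinates of $x$. Distances and orthogonal projections of matrices refer to the Frobenius norm $\|\cdot\|_F$. For subspaces $\U,\V$, the span of $\{uv^\top:u\in\U,v\in\V\}$ is denoted by $\U\otimes\V$. The \emph{compression} of $Z$ to $\U\otimes\V$ is its projection onto that space, regarded as a $\dim\U\times\dim\V$ matrix, so that its singular vectors lie in $\U$ and $\V$.

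Let $Z=\sum_{a\le p\wedge q}\sigma_a(Z)u_av_a^\top$ be a measurably chosen singular value decomposition of $Z\in\R^{p\times q}$, in decreasing order, and put $\sigma_a(Z)=0$ for $a>p\wedge q$. For an integer $\ell\ge0$, set
$$\U_\ell(Z)=\operatorname{span}\{u_a:a\le\ell\},\quad \V_\ell(Z)=\operatorname{span}\{v_a:a\le\ell\},\quad \D_\ell(Z)=\operatorname{span}\{u_av_a^\top:a>\ell\}.$$
The \emph{weak variance} of a random matrix is $\wv(Z)=\sup\operatorname{Var}(u^\top Zv)$, the supremum being over unit vectors. If $\Pi$ projects onto a deterministic space $\mathcal L$ that has an orthonormal basis of rank-one matrices, then summing over this basis gives
\begin{equation}\label{var}
\E\|\Pi(Z-\E Z)\|_F^2\le \wv(Z)\dim\mathcal L .
\end{equation}

\section{Main results}\label{main}
\subsection{The minimax rate for an arbitrary fixed design}
We observe
\begin{equation}\label{model}
Y_i=\Theta_\star(X_i)+E_i\in\R^{d_1\times d_2},\quad i\in[n],\qquad\text{where }\ \Theta(x):=\sum_{k=1}^s x_{(k)}\Theta^{(k)} .
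\end{equation}
The design $\X\in\R^{n\times s}$ has rows $X_i^\top$, is deterministic and has rank $s$. We assume that
\begin{equation}\label{class}
\sum_{k=1}^s\rank\Theta_\star^{(k)}\le r,\qquad E_1,\ldots,E_n\text{ are independent},\qquad \E E_i=0,\qquad \wv(E_i)\le M .
\end{equation}
These are the rank and noise conditions of \cite{LiWang} in fixed-design form. The size of the coefficients is not restricted. Throughout, $r$ is an integer with $s\le r\le sd_{\min}$, and $\bar r:=r/s$. With $\|\Theta\|_F^2=\sum_k\|\Theta^{(k)}\|_F^2$, the minimax risk is
$$\Risk(\X):=\inf_{\widehat\Theta}\ \sup\ \E\|\widehat\Theta-\Theta_\star\|_F^2,$$
where the supremum is over all coefficients and noise laws satisfying \eqref{class}. Define the \emph{minimum distance} of the design and, for integers $h\ge1$, the rates
\begin{equation}\label{rate}
w:=\min_{\beta\ne0}\|\X\beta\|_0,\qquad L_h:=\bar d\left(\frac{\bar d}{\bar r}\right)^{1/(2^h-1)},\qquad \rho_h:=r\,(d_{\max}\vee L_h).
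\end{equation}
Note that $\bar d\le L_h\le L_1=d_1d_2/\bar r$ and $L_h^{2^h-1}=\bar d^{\,2^h}/\bar r$.

Our estimator denoises each response by projecting it onto subspaces learned from the other responses. Those subspaces are learned in the same way, recursively, to depth $w$. Put
$$a_j:=L_w(\bar d/L_w)^{2^j},\qquad \ell_j:=\lfloor sa_j\rfloor,\qquad 0\le j\le w.$$
The sequence $a_j$ is nonincreasing from $a_0=\bar d$ to $a_w=\bar r$, and $a_{j-1}^2=L_wa_j$. In particular, $\ell_j\ge r$. If $T\subset[n]$ and $|T|<w$, the rows outside $T$ span $\R^s$. We fix a set $B(T)\subset[n]\setminus T$ of $s$ indices whose rows form a basis.
\begin{enumerate}
\item If $|T|=w$, let $\U_T=\R^{d_1}$ and $\V_T=\R^{d_2}$.
\item If $|T|=w-j$ with $1\le j\le w-1$, let $Z_{T,i}$ be the compression of $Y_i$ to $\U_{T\cup\{i\}}\otimes\V_{T\cup\{i\}}$, and set
$$\U_T=\sum_{i\in B(T)}\U_{\ell_j}(Z_{T,i}),\qquad \V_T=\sum_{i\in B(T)}\V_{\ell_j}(Z_{T,i}).$$
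\item Write $\Pi_T$ for the projection onto $\U_T\otimes\V_T$. Let $\widehat\Theta$ be the solution of
\begin{equation}\label{est1}
\widehat\Theta(X_i)=\Pi_{\{i\}}Y_i,\qquad i\in B(\varnothing).
\end{equation}
\end{enumerate}
This takes at most $ws^w$ singular value decompositions and does not use $M$. The next lemma bounds the signal lost in one stage. The noise can have many large singular values, but its Frobenius norm limits their number, so the signal survives if enough directions are kept.

\begin{lemma}\label{step}
Let $Z\in\R^{p\times q}$ have mean $A$, with $\rank A\le t$ for an integer $t$, and let $\wv(Z)\le\nu$. For an integer $\ell\ge0$, put $\mathcal L=\U_\ell(Z)\otimes\V_\ell(Z)$. Then
$$\E\dist^2\big(A,\mathcal L\oplus\D_\ell(Z)\big)\le \nu t\left\{2(p+q)+\frac{8pq}{\ell+1}\right\}.$$
If $\ell\ge t$, the same bound holds for $\E\dist^2(A,\mathcal L)$.
\end{lemma}
\begin{proof}
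We may assume $t\ge1$. Let $W=Z-A$, so that $\E\|W\|_F^2\le\nu pq$.

Suppose first that $\ell+1\ge2t$. By Weyl's inequality,
$$\sigma_{\ell+1}(Z)^2\le\sigma_{\ell+1-t}(W)^2\le\frac{\|W\|_F^2}{\ell+1-t}\le\frac{2\|W\|_F^2}{\ell+1}.$$
Let $P$ and $Q$ project onto $\U_\ell(Z)$ and $\V_\ell(Z)$, and let the columns of $V$ be an orthonormal basis of the row space of $A$. The spectral norm of $(I-P)Z$ is $\sigma_{\ell+1}(Z)$, so
$$\|(I-P)A\|_F=\|(I-P)(Z-W)V\|_F\le\sqrt t\,\sigma_{\ell+1}(Z)+\|WV\|_F .$$
Since $V$ is deterministic, $\E\|WV\|_F^2\le\nu pt$. Hence $\E\|(I-P)A\|_F^2\le4\nu tpq/(\ell+1)+2\nu pt$. Transposing gives $\E\|A(I-Q)\|_F^2\le4\nu tpq/(\ell+1)+2\nu qt$. Both claims follow from
$$\dist^2(A,\mathcal L)=\|A-PAQ\|_F^2\le\|(I-P)A\|_F^2+\|A(I-Q)\|_F^2 .$$

Suppose next that $\ell+1<2t$. Let $Z_t=\sum_{a\le t}\sigma_a(Z)u_av_a^\top$, a best approximation of $Z$ of rank at most $t$. Then $\|Z_t-A\|_F\le2\|W\|_F$, and so $\E\|Z_t-A\|_F^2\le4\nu pq\le8\nu tpq/(\ell+1)$. The matrix $Z_t$ always lies in $\mathcal L\oplus\D_\ell(Z)$, and it lies in $\mathcal L$ if $\ell\ge t$.
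\end{proof}

The second lemma is the matching obstruction. We construct a noise law such that $h$ independent draws are likely to have singular pairs in common. For $h=2$, the two draws will contain the blocks
$\lambda\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and $\lambda\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$
in the same position, and both blocks act on $(1,1)^\top$ exactly as a signal of size $\lambda$ would. In general, $h$ matchings close up into an $h$-dimensional cube.

\begin{lemma}\label{cube}
Let $h\ge1$. There is a prior distribution on pairs $(A,\mathcal F)$, where $A\in\R^{d_1\times d_2}$ has rank at most $\bar r$ and $\mathcal F$ is a centered law on $\R^{d_1\times d_2}$ with covariance at most $I_{d_1d_2}$, that has the following property. If, given $(A,\mathcal F)$, the matrices $W_1,\ldots,W_h$ are i.i.d.\ with law $\mathcal F$, then every estimator $\widehat A$ based on $A+W_1,\ldots,A+W_h$ satisfies
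$$\E\|\widehat A-A\|_F^2\ge2^{-17}\,\frac{\bar r\,(d_{\max}\vee L_h)}{h}.$$
\end{lemma}
\begin{proof}
Let $t=\lfloor\bar r\rfloor\ge\bar r/2$. If $L_h<2^{13}d_{\max}$, take $\mathcal F$ standard Gaussian. Let $A$ have i.i.d.\ $\mathcal N(0,1)$ entries in $t$ rows or $t$ columns of length $d_{\max}$, and zeros elsewhere. The Bayes risk is $td_{\max}/(h+1)$, which is enough.

From now on let $L_h\ge2^{13}d_{\max}$. Since $L_h\le d_1d_2/\bar r$, we have $t\le d_{\min}/2$. Let $g$ be the power of two with $2^{-13}L_h<g\le2^{-12}L_h$, so that $g>d_{\max}$. Let $G$ be a vector space over $\mathbb F_2$ with $g$ elements, and put $\lambda=\sqrt{g/h}$.

\emph{Step 1: the noise.} Let $z$ be uniform on $G$. Independently, let $(\xi_a)_{a\in G}$ be i.i.d., equal to $1$ with probability $h/(h+1)$ and to $-h$ otherwise. Then $\E\xi_a=0$ and $\E\xi_a^2=h$. For fixed sets $J_1,J_2\subset G$, define a matrix with rows indexed by $J_1$ and columns indexed by $J_2$ by
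$$F_{ab}=\lambda\,\xi_a\,\mathbf 1\{a+b=z\}.$$
Each entry is centered and has variance $\lambda^2h/g=1$. Entries in different rows are uncorrelated because the $\xi_a$ are independent and centered. Two entries in the same row are never both nonzero. Thus $F$ has identity covariance. Let $F_1,\ldots,F_h$ be independent copies, built from $z_i$ and $(\xi_{ia})_{a\in G}$.

\emph{Step 2: the choice of $J_1$ and $J_2$.} Let $H=\operatorname{span}\{z_1+z_i:i\in[h]\}$, so that $|H|\le2^{h-1}$. For a coset $C$ of $H$, the set $C':=C+z_i$ does not depend on $i$. Call $C$ \emph{full} if
$$C\subset J_1,\qquad C'\subset J_2,\qquad \xi_{ia}=1\ \text{ for all }i\in[h],\ a\in C,$$
and let $\Phi$ be the number of full cosets. For the moment let $J_1$ and $J_2$ be random: each element of $G$ is put in $J_m$ with probability $d_m/(16g)$, independently of everything else. Given $z_1,\ldots,z_h$, different cosets involve disjoint sets of random variables, so $\Phi$ is binomial. Using $(h/(h+1))^h\ge1/e$, $h-1\le2^{h-1}$ and $512e\le38^2$, its conditional mean $\mu$ satisfies
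$$\mu\ge\frac{g}{2^{h-1}}\left(\frac{\bar d^{\,2}}{256e\,g^2}\right)^{2^{h-1}}\ge g\left(\frac{\bar d}{38g}\right)^{2^h}=\frac{\bar r}{38}\left(\frac{L_h}{38g}\right)^{2^h-1}\ge\frac{2^{12}}{38^2}\,\bar r\ge2t .$$
By Chebyshev's inequality, the conditional probability of $\{\Phi\le t-1\}$ is at most $\mu/(\mu/2+1)^2\le1/2$. By Markov's inequality, $\operatorname P(|J_m|>d_m/2)\le1/8$ for $m=1,2$. Hence there are deterministic sets with $|J_m|\le d_m/2$ for which $\operatorname P(\Phi\ge t)\ge1/4$. We fix such sets.

For a full coset $C$, let $u_C=|C|^{-1/2}\mathbf 1_C$ and $v_C=|C|^{-1/2}\mathbf 1_{C'}$. The map $a\mapsto a+z_i$ is a bijection from $C$ to $C'$, and the corresponding entries of $F_i$ equal $\lambda$. Therefore
\begin{equation}\label{common}
F_iv_C=\lambda u_C,\qquad F_i^\top u_C=\lambda v_C\qquad\text{for every }i\in[h].
\end{equation}
Different cosets give orthogonal $u_C$ and orthogonal $v_C$.

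\emph{Step 3: exchanging signal and noise.} Identify $J_m$ with a subset of $\{t+1,\ldots,d_m\}$, and extend the $F_i$ by zeros to size $d_1\times d_2$. Let $A_0=\lambda\sum_{l\le t}e_le_l^\top$, where the $e_l$ are coordinate vectors. Let $O_1,O_2$ be Haar orthogonal matrices, independent of each other and of the $F_i$. Set
$$A=O_1A_0O_2^\top,\qquad W_i=O_1F_iO_2^\top .$$
Given $(O_1,O_2)$, the $W_i$ are i.i.d.\ and centered, with covariance at most the identity. This defines the prior.

On the event $\{\Phi\ge t\}$, select $t$ full cosets by a fixed rule, with vectors $u_l,v_l$ for $l\le t$. Let $S_1$ be the orthogonal map that exchanges $e_l$ and $u_l$ for every $l\le t$ and fixes the orthogonal complement of these vectors. Define $S_2$ likewise from $e_l$ and $v_l$. Off this event let $S_1,S_2$ be identity maps. On the event, \eqref{common} gives
$$A_0+F_i=\lambda\sum_{l\le t}\big(e_le_l^\top+u_lv_l^\top\big)+F_i',$$
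where $F_i'$ annihilates all $e_l,v_l$ and $(F_i')^\top$ annihilates all $e_l,u_l$. Thus, on and off the event,
$$S_1(A_0+F_i)S_2^\top=A_0+F_i\qquad\text{for every }i\in[h].$$
The matrices $S_1,S_2$ do not depend on $(O_1,O_2)$. By invariance of Haar measure, replacing $(O_1,O_2)$ with $(O_1S_1,O_2S_2)$ preserves the joint law of $(O_1,O_2,F_1,\ldots,F_h)$. This replacement leaves every observation unchanged and turns $A$ into $A'=O_1S_1A_0S_2^\top O_2^\top$. Hence $(\widehat A,A)$ and $(\widehat A,A')$ have the same law. Since $\|A-A'\|_F^2=2t\lambda^2$ on $\{\Phi\ge t\}$,
$$\E\|\widehat A-A\|_F^2=\tfrac12\E\big[\|\widehat A-A\|_F^2+\|\widehat A-A'\|_F^2\big]\ge\tfrac14\E\|A-A'\|_F^2\ge\frac{t\lambda^2}{8}\ge\frac{\bar rL_h}{2^{17}h}.$$
\end{proof}

To state the first theorem, let $K=\max_i\|X_i\|_2^2$. Let $\kappa$ be the minimum of $\lambda_{\min}(\X_B^\top\X_B)$ over all invertible submatrices $\X_B$ formed by $s$ rows of $\X$.

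\begin{theorem}\label{thm1}
For every design $\X$ of rank $s$ and minimum distance $w$, and all $d_1,d_2,M$ and $s\le r\le sd_{\min}$,
$$\frac{2^{-17}}{swK}\,M\rho_w\ \le\ \Risk(\X)\ \le\ \frac{12ws^4}{\kappa}\left(\frac{sK}{\kappa}\right)^{w-1}M\rho_w ,$$
and the estimator \eqref{est1} satisfies the upper bound. In particular, if $d_1=d_2=d$, then with constants depending only on $\X$,
$$\Risk(\X)\asymp Mrd\left(\frac{d}{\bar r}\right)^{1/(2^w-1)}.$$
\end{theorem}

\begin{remark}
For $n$ replicates of a single matrix, $w=n$. For a one-way layout, $w$ is the size of the smallest group. For a design in general position, $w=n-s+1$, which is the largest possible value. Under i.i.d.\ Gaussian entries, every fixed design has risk of order $Mrd_{\max}$. Under \eqref{class}, no fixed design attains this order for square matrices with $d/\bar r\to\infty$.
\end{remark}

\begin{remark}\label{white}
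The rate is unchanged if the $E_i$ are required to be i.i.d.\ with covariance exactly $MI_{d_1d_2}$. Indeed, the proof below uses $n$ noise laws with covariance at most $MI_{d_1d_2}$. Draw every $E_i$ from their uniform mixture, whose covariance we call $\Sigma$. Then, with probability $1/(2n)$, add to it an independent centered Gaussian matrix with covariance $2n(MI_{d_1d_2}-\Sigma)$. With probability at least $n^{-n}/2$, each observation receives its original law and nothing is added, so the lower bound loses at most this factor.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Upper bound.} For any tuple $\Delta$ of $s$ matrices and any $T$ with $|T|<w$, an entrywise calculation gives
\begin{equation}\label{frame}
\|\Delta(X_i)\|_F^2\le K\|\Delta\|_F^2,\qquad \kappa\|\Delta\|_F^2\le\sum_{i\in B(T)}\|\Delta(X_i)\|_F^2 .
\end{equation}
By induction, $(\U_T,\V_T)$ is a function of $\{Y_i:i\notin T\}$. Moreover,
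\begin{equation}\label{dims}
\dim\U_T\cdot\dim\V_T\le s^4a_j^2\qquad\text{if }|T|=w-j,\quad 0\le j\le w-1 .
\end{equation}
Let $\Delta_T=(\Theta_\star^{(k)}-\Pi_T\Theta_\star^{(k)})_{k\in[s]}$. Put $\varepsilon_j=\max_{|T|=w-j}\E\|\Delta_T\|_F^2$ for $0\le j<w$, and $\varepsilon_w=\E\|\widehat\Theta-\Theta_\star\|_F^2$. Then $\varepsilon_0=0$.

Let $1\le j<w$, $|T|=w-j$ and $i\in B(T)$, and write $T'=T\cup\{i\}$. The space $\mathcal L=\U_{\ell_j}(Z_{T,i})\otimes\V_{\ell_j}(Z_{T,i})$ is contained in both $\U_T\otimes\V_T$ and $\U_{T'}\otimes\V_{T'}$. Therefore
$$\|\Delta_T(X_i)\|_F^2\le\dist^2(\Theta_\star(X_i),\mathcal L)=\|\Delta_{T'}(X_i)\|_F^2+\dist^2(\Pi_{T'}\Theta_\star(X_i),\mathcal L).$$
Condition on all responses other than $Y_i$. This fixes $\Pi_{T'}$. The matrix $Z_{T,i}$ then has weak variance at most $M$ and mean $\Pi_{T'}\Theta_\star(X_i)$, whose rank is at most $r\le\ell_j$. Lemma \ref{step}, \eqref{frame}, \eqref{dims} and $\ell_j+1\ge sa_j$ give
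$$\E\|\Delta_T(X_i)\|_F^2\le K\varepsilon_{j-1}+Mr\left(4d_{\max}+\frac{8s^4a_{j-1}^2}{sa_j}\right)\le K\varepsilon_{j-1}+12s^3M\rho_w .$$
For the last stage, let $i\in B(\varnothing)$. Then $(\widehat\Theta-\Theta_\star)(X_i)=\Pi_{\{i\}}E_i-\Delta_{\{i\}}(X_i)$, and the two terms are orthogonal. Since $\Pi_{\{i\}}$ is independent of $E_i$, \eqref{var} and \eqref{dims} give
$$\E\|(\widehat\Theta-\Theta_\star)(X_i)\|_F^2\le K\varepsilon_{w-1}+Ms^4a_{w-1}^2=K\varepsilon_{w-1}+s^3MrL_w .$$
Summing over $i$ and using \eqref{frame}, we obtain
$$\varepsilon_j\le\frac{sK}{\kappa}\,\varepsilon_{j-1}+\frac{12s^4}{\kappa}M\rho_w,\qquad 1\le j\le w.$$
As $sK/\kappa\ge1$, the upper bound follows.

\emph{Lower bound.} Choose $\beta$ such that $c=\X\beta$ has exactly $w$ nonzero coordinates and $\max_i|c_i|=1$. Then $\|\beta\|_2^2\ge1/K$. Take the prior of Lemma \ref{cube} with $h=w$, and index the matrices $W_i$ by the support of $c$. Put $\Theta_\star^{(k)}=\sqrt M\beta_kA$. Put $E_i=\sqrt Mc_iW_i$ if $c_i\neq0$, and $E_i=0$ otherwise. Given $(A,\mathcal F)$, condition \eqref{class} holds. The responses equal $\sqrt Mc_i(A+W_i)$ on the support of $c$ and vanish elsewhere. Any estimator $\widehat\Theta$ thus yields an estimator $\widehat A=\widehat\Theta(\beta)/(\sqrt M\|\beta\|_2^2)$ of the kind considered in Lemma \ref{cube}. By the Cauchy--Schwarz inequality,
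$$\|\widehat\Theta-\Theta_\star\|_F^2\ge M\|\beta\|_2^2\,\|\widehat A-A\|_F^2\ge\frac MK\|\widehat A-A\|_F^2 .$$
The maximal risk is at least the average over the prior, so Lemma \ref{cube} completes the proof.
\end{proof}

\subsection{The number of replicates needed for the Gaussian rate}
The constants in Theorem \ref{thm1} deteriorate as the design grows. We now give bounds with absolute constants when the design can be split. Suppose that $[n]$ contains disjoint sets $B_1,\ldots,B_N$ with
\begin{equation}\label{split}
\lambda_{\min}(\X_{B_l}^\top\X_{B_l})\ge\kappa_1>0,\qquad l\in[N].
\end{equation}
Fix $h\in[N]$, and put
$$L=d_{\max}\vee L_h,\qquad b_j=4^{-j}L(\bar d/L)^{2^j},\qquad m=\left\lceil\frac{N-h+1}{2}\right\rceil .$$
Form $h$ disjoint batches of these sets. Batch $j<h$ contains $\lceil m2^{-j}\rceil$ sets, and batch $h$ contains $m$ sets. There are enough sets: $\sum_{j<h}(\lceil m2^{-j}\rceil-1)$ is an integer smaller than $m$, so the total is at most $h+2m-2\le N$.

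Each coefficient is estimated separately. For a given $k$, compute the least squares estimate of $\Theta_\star^{(k)}$ from each $B_l$, and let $Z_j$ be the average of these estimates over batch $j$. Start from $\U^0=\R^{d_1}$, $\V^0=\R^{d_2}$ and $\D^0=\{0\}$. For $j=1,\ldots,h-1$, let $Z_j'$ be the compression of $Z_j$ to $\U^{j-1}\otimes\V^{j-1}$, and set
$$\U^j=\U_{\lfloor b_j\rfloor}(Z_j'),\qquad \V^j=\V_{\lfloor b_j\rfloor}(Z_j'),\qquad \D^j=\D^{j-1}\oplus\D_{\lfloor b_j\rfloor}(Z_j').$$
With $\mathcal L^j=(\U^j\otimes\V^j)\oplus\D^j$, the estimator is
\begin{equation}\label{est2}
\widetilde\Theta^{(k)}=\text{the projection of }Z_h\text{ onto }\mathcal L^{h-1}.
\end{equation}
Retaining the spaces $\D^j$ makes it unnecessary to know how the total rank is divided among the coefficients.

\begin{theorem}\label{thm2}
(a) Under \eqref{class} and \eqref{split}, for every $h\in[N]$, the estimator \eqref{est2} satisfies
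$$\E\|\widetilde\Theta-\Theta_\star\|_F^2\le\frac{292\,M\rho_h}{\kappa_1(N-h+1)} .$$

(b) Let $\X$ be the one-way layout in which each coordinate vector of $\R^s$ occurs $N$ times. Then
$$2^{-17}\,\frac{M\rho_N}{N}\ \le\ \Risk(\X)\ \le\ 292\min_{h\in[N]}\frac{M\rho_h}{N-h+1}.$$

(c) In the setting of (b), let $d_1=d_2=d\ge4\bar r$ and $N_\star=\log_2\log_2(d/\bar r)$. Then
$$\frac{\Risk(\X)}{Mrd/N}\ge2^{-17}\cdot2^{2^{N_\star-N}}\quad\text{for all }N,\qquad\quad \frac{\Risk(\X)}{Mrd/N}\le\frac{1168\,N}{N-N_\star}\quad\text{for }N>N_\star .$$
\end{theorem}

\begin{remark}
In (c), $Mrd/N$ is the order of the minimax risk under Gaussian noise; see Donoho and Gavish (2014)\cite{DG}. For any fixed $\epsilon>0$, this order is attained once $N\ge(1+\epsilon)N_\star$, and it is unattainable if $N_\star-N\to\infty$. Taking $s=1$ shows that, for a low-rank mean without contamination, the sample size condition of order $rd$ in \cite{Peng} can be reduced to order $\log\log(d/r)$, and no further.
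\end{remark}

\begin{remark}
Li and Wang (2023)\cite{LiWang} left open the quantization of heavy-tailed matrix responses. Suppose that each entry $y$ is replaced by $Q_\eta(y+\zeta)$, where $Q_\eta(x)=\eta(\lfloor x/\eta\rfloor+1/2)$ and the dithers $\zeta$ are independent and uniform on $[-\eta/2,\eta/2]$. Given the responses, the rounding errors are independent and centered, and each takes at most two values at distance $\eta$. The weak variance therefore grows by at most $\eta^2/4$. All our upper bounds hold for the quantized data with $M+\eta^2/4$ in place of $M$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Fix $k$, and let $A=\Theta_\star^{(k)}$, $t=\rank A$ and $\nu=M/(\kappa_1m)$. The least squares estimate from $B_l$ is unbiased. By independence of the $E_i$, its weak variance is at most $M[(\X_{B_l}^\top\X_{B_l})^{-1}]_{kk}\le M/\kappa_1$. Hence $Z_1,\ldots,Z_h$ are independent with mean $A$, and
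$$\wv(Z_j)\le2^j\nu\quad(j<h),\qquad \wv(Z_h)\le\nu .$$
The spaces $\mathcal L^j$ decrease from $\mathcal L^0=\R^{d_1\times d_2}$. Let $A_j'$ be the compression of $A$ to $\U^{j-1}\otimes\V^{j-1}$. Stage $j$ changes only this summand of $\mathcal L^{j-1}$, so
\begin{equation}\label{increment}
\dist^2(A,\mathcal L^j)-\dist^2(A,\mathcal L^{j-1})=\dist^2\Big(A_j',\ (\U^j\otimes\V^j)\oplus\D_{\lfloor b_j\rfloor}(Z_j')\Big).
\end{equation}
The dimensions $p=\dim\U^{j-1}$ and $q=\dim\V^{j-1}$ satisfy $p\vee q\le4^{1-j}L$ and $pq\le b_{j-1}^2$. For $j=1$ this follows from $L\ge d_{\max}$ and $b_0=\bar d$, and for $j\ge2$ from $p\vee q\le b_{j-1}$. Also $b_{j-1}^2/b_j=16\cdot4^{-j}L$. Apply Lemma \ref{step} conditionally on $Z_1,\ldots,Z_{j-1}$. The expectation of \eqref{increment} is then at most
$$2^j\nu t\,(16+128)\,4^{-j}L=144\cdot2^{-j}\nu tL .$$
Summing over $j$ gives $\E\dist^2(A,\mathcal L^{h-1})\le144\,\nu tL$.

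The rank-one matrices that span $\D^{h-1}$ have orthonormal left factors and orthonormal right factors, so there are at most $d_{\min}$ of them. Since $L\ge L_h$,
$$\dim\mathcal L^{h-1}\le d_{\min}+b_{h-1}^2\le d_{\min}+L\,\frac{\bar d^{\,2^h}}{L^{2^h-1}}\le2\bar rL .$$
The space $\mathcal L^{h-1}$ is independent of $Z_h$ and has an orthonormal basis of rank-one matrices. By \eqref{var},
$$\E\|\widetilde\Theta^{(k)}-A\|_F^2\le\nu L\,(144t+2\bar r).$$
The sum over $k$ is at most $146\,\nu rL$. Since $rL=\rho_h$ and $m\ge(N-h+1)/2$, part (a) follows.

(b) The design splits into $N$ copies of $I_s$, so (a) applies with $\kappa_1=1$. For the lower bound, give each of the $s$ groups an independent copy of the prior in Lemma \ref{cube} with $h=N$, scaled by $\sqrt M$. The data from the other groups are independent of the coefficient and data of group $k$, so they do not reduce its Bayes risk. Adding the $s$ bounds gives $2^{-17}M\rho_N/N$.

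(c) Here $\rho_h=rd\,(d/\bar r)^{1/(2^h-1)}$ and $d/\bar r=2^{2^{N_\star}}$. The first inequality follows from (b) and $2^N-1\le2^N$. For the second, take $h=\lceil N_\star\rceil\le N$. Then $2^h-1\ge2^{N_\star-1}$, so $\rho_h\le4rd$, while $N-h+1\ge N-N_\star$.
\end{proof}

\section{Numerical illustrations}\label{numerical}
The values in this section are computed from the formulas above. They are not simulation results.

\subsection{Illustration of Theorem \ref{thm1}}
Let $n=8$, $s=r=4$ and $d_1=d_2=d$. Each of the following designs has $\X^\top\X=8I_4$, so the three are equivalent under i.i.d.\ Gaussian noise.

(a) The rows are $2e_1,\ldots,2e_4$, each used twice. Then $w=2$.

(b) The rows are the eight vectors $(1,\pm1,\pm1,\pm1)$. A nonzero affine function vanishes on at most half of the vertices of a cube, and $1+x_1$ vanishes on exactly half. Thus $w=4$.

(c) The columns are the orthogonal polynomials of degree at most three on eight distinct points, scaled to have squared norm $8$. A nonzero cubic has at most three roots, and any three points are possible. Thus $w=5$.

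Table \ref{tab1} shows that their risks differ by powers of $d$ once only a variance bound is assumed.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Design & $w$ & Gaussian noise & Noise satisfying \eqref{class}\\
\midrule
(a) one-way layout & 2 & $Md$ & $Md^{4/3}$\\
(b) two-level factorial & 4 & $Md$ & $Md^{16/15}$\\
(c) cubic regression & 5 & $Md$ & $Md^{32/31}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax risk for three designs with the same information matrix.}\label{tab1}
\end{table}

\subsection{Illustration of Theorem \ref{thm2}}
Table \ref{tab2} lists the factor $(d/\bar r)^{1/(2^N-1)}$. Our constants are not optimized, so the table describes the shape of the transition only. Almost all of the gain comes from the first three or four replicates.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$d/\bar r$ & $N=1$ & $N=2$ & $N=3$ & $N=4$ & $N=5$ & $N_\star$\\
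\midrule
$2^{10}$ & $1024$ & $10.1$ & $2.69$ & $1.59$ & $1.25$ & $3.32$\\
$2^{20}$ & $1.05\times10^6$ & $102$ & $7.25$ & $2.52$ & $1.56$ & $4.32$\\
\bottomrule
\end{tabular}
\caption{The excess factor as a function of the number of replicates.}\label{tab2}
\end{table}

\section{Discussions}\label{discussion}
Our bounds match for every fixed design and, in the setting of Theorem \ref{thm2}(c), for $N\ge(1+\epsilon)N_\star$. In the remaining range of that setting they differ by a factor of order at most $N\lesssim\log\log(d/\bar r)$, and we do not know which side is tight. For well-conditioned designs in general position, Theorem \ref{thm1} suggests that $n\gtrsim s+\log\log d$ might suffice for the Gaussian rate, whereas Theorem \ref{thm2} needs $n\gtrsim s\log\log d$. We have not treated $r<s$ or sharp deviation bounds. Our risk is conditional on the design, and the exponent could be smaller if the coefficients are chosen before a continuous design is drawn. Finally, the noise in Lemma \ref{cube} has large moments of every order above two. It would be interesting to know whether a uniform bound on $\E|u^\top Ev|^p$ for some $p>2$ makes a bounded number of replicates sufficient.

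\end{document}
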